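# A TWO-STEP INERTIAL ADAPTIVE ALGORITHM FOR THE SPLIT COMMON FIXED POINT PROBLEM OF DIRECTED OPERATORS WITHOUT THE CONSISTENCY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify a two-step inertial primal-dual algorithm for the split common fixed point problem so that it also handles problems that have no solution. The operators are directed, and their displacement mappings are demiclosed at the origin. In real Hilbert spaces, the iterates converge weakly to a solution whenever there is one. Otherwise they converge weakly to a least-squares solution, provided that one exists and that the operators satisfy an error bound with a gauge prescribed in advance. The gauge may tend to zero arbitrarily slowly. In finite dimensions, the iterates converge to a least-squares solution for almost every matrix, with no assumption of solvability and no error bound. We also prove that no deterministic method converges on all problems that have a least-squares solution, even for proximity operators on $\mathbb R^3$.

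**Keywords.** Adaptive iterative algorithm; Directed operator; Inconsistent problem; Least-squares solution; Split common fixed point problem.

## 1. INTRODUCTION

In image reconstruction and other inverse problems, constraints are imposed both on an unknown and on its measurements. Split feasibility and split fixed point problems are standard models of this situation.

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $U:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(U)$ and $F(T)$. The split common fixed point problem (SCFP) of Censor and Segal [11] asks for a point of
$$\Gamma=\{x\in F(U):Ax\in F(T)\}.\tag{1.1}$$
For metric projections $U=P_C$ and $T=P_Q$, this is the split feasibility problem [9], and Byrne's CQ algorithm [7] reads
$$x_{k+1}=P_C\big(x_k-\gamma A^*(I-P_Q)Ax_k\big).$$

Censor and Segal extended this iteration to directed operators, and López et al. [19] introduced a stepsize that does not involve $\|A\|$. Zhao and Hou [27] added the dual variable of [13], and an inertial term was added in [28]. Chen, Du, Huang, Chen and Zhao [14] then studied the two-step inertial algorithm
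$$\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})+\beta_k(x_{k-1}-x_{k-2}),\\ v_{k+1}=(I-U)\big(y_k-\gamma_kA^*(I-T)Ay_k+(1-\lambda)v_k\big),\\ x_{k+1}=y_k-\gamma_kA^*(I-T)Ay_k-\lambda v_{k+1},\end{cases}\qquad \gamma_k=\frac{\rho_k\|(I-T)Ay_k\|^2}{\|A^*(I-T)Ay_k\|^2}.\tag{1.2}$$
Here the inertial steps are summable, $0<\lambda\le1$, and $0<\liminf\rho_k\le\limsup\rho_k<2$. Their main result [14, Theorem 3.4] gives weak convergence to a point of $\Gamma$ when $U,T$ are directed, $I-U$ and $I-T$ are demiclosed at the origin, and $\Gamma\ne\emptyset$.

The last assumption is also made for wider classes of operators [16, 25]. It is hard to verify, and noise in the data can destroy it. Without it, (1.2) may be undefined or divergent (Example 4.1). A natural replacement for $\Gamma$ is the set of *least-squares solutions*
$$\Gamma^*=\operatorname*{argmin}_{x\in F(U)}\operatorname{dist}(Ax,F(T)),\tag{1.3}$$
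which equals $\Gamma$ whenever $\Gamma\neq\emptyset$.

The CQ algorithm finds a point of $\Gamma^*$ if there is one [7], but it needs the projections onto both sets. A directed operator supplies only a separating half-space. The closest results without exact projections are the following.

- For $A=I$ in Euclidean space, Aharoni, Censor and Jiang [1] treated two polyhedra. Censor, Mansour and Reem [10] treated two finite intersections of compact strictly convex sets. Both methods use inner sweeps of increasing length.
- Methods of hierarchical minimization [8, 23, 24] approach a bounded solution set in finite dimensions, when the constraint is described by a convex function or a nonexpansive mapping.
- Penalty methods [2, 6] converge weakly under a summability condition on the penalty function or monotone operator. Nedić [21] used subgradient projections under a global linear error bound. These methods, like those in the preceding item, make the weight of the objective vanish according to a prescribed schedule.
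- Combettes and Woodstock [15] relaxed inconsistent firmly nonexpansive equations to a variational inequality. Its solutions depend on the operators themselves, and not only on their fixed point sets.
- Outer approximation methods such as [3] signal infeasibility but do not produce least-squares solutions.

In this paper, we run (1.2) in a product space, choose $\rho_k$ by feedback, and add a restart test. Each iteration still evaluates $U,T,A,A^*$ once and does not use $\|A\|$. For directed $U,T$ with $I-U$ and $I-T$ demiclosed at the origin, we prove the following.

1. If $\Gamma\ne\emptyset$, the conclusion of [14, Theorem 3.4] holds with no further assumption on the problem, and the stepsizes stay bounded away from zero.
2. If only $\Gamma^*\ne\emptyset$, the iterates converge weakly to a point of $\Gamma^*$, provided that $U$ and $T$ satisfy an error bound on bounded sets with a prescribed, arbitrary gauge. One choice of parameters covers all Hölder bounds.
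3. In finite dimensions, no error bound is needed for $\operatorname{dist}(x_k,\Gamma^*)\to0$ when $\Gamma^*$ is nonempty and bounded. For almost every matrix $A$, the iterates converge to a point of $\Gamma^*$ with no additional hypothesis.
4. No deterministic method can dispense with the error bound in 2, or with the boundedness or the exceptional set in 3.

We are not aware of an earlier least-squares convergence theorem for the SCFP with general directed operators.

Several ingredients are borrowed. The product space is that of the split equality problem [20], and the restarts are H.-F. Chen's expanding truncations [12]. Damping a Polyak-type step by accumulated residuals follows an idea from stochastic optimization [18]. The proofs of 2 and 3 adapt arguments from [2] and [8, 23, 24], respectively, and generic uniqueness rests on a Danskin-type argument [17]. The proof of 4 uses a resisting oracle [22]; a related obstruction for finitely many steps of bilevel methods appears in [26].

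Section 2 collects definitions and lemmas. Section 3 presents the algorithm and proves its convergence. Section 4 gives examples and the impossibility theorem.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $H$ for a real Hilbert space. A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\downarrow0$.

**Definition 2.1.** Let $S:H\to H$ have a fixed point.

(i) $S$ is *directed* if $\langle x-Sx,x-z\rangle\ge\|x-Sx\|^2$ for all $x\in H$ and $z\in F(S)$.

(ii) $I-S$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x\in F(S)$.

(iii) $S$ is *demicompact* if every bounded sequence with $x_k-Sx_k\to0$ has a strongly convergent subsequence. This is automatic when $\dim H<\infty$.

(iv) $S$ is *$\omega$-regular*, for a gauge $\omega$, if for every bounded set $D$ there is $M_D$ such that
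$$\operatorname{dist}(x,F(S))\le M_D\,\omega(\|x-Sx\|),\qquad x\in D.$$

If $S$ is directed, then $F(S)$ is closed and convex, and $\|x-Sx\|\le\operatorname{dist}(x,F(S))$. Firmly nonexpansive operators with a fixed point satisfy (i) and (ii). These include projections and the proximity operators of convex functions that attain their minimum [4].

**Lemma 2.2.** [4] *Let $a_k,b_k,\delta_k\ge0$ satisfy $a_{k+1}\le a_k-b_k+\delta_k$ for all large $k$, with $\sum\delta_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.*

**Lemma 2.3.** [4] *Let $\emptyset\neq Z\subset H$. Suppose that $\lim\|z_k-z\|$ exists for each $z\in Z$ and that all weak cluster points of $\{z_k\}$ lie in $Z$. Then $\{z_k\}$ converges weakly to a point of $Z$.*

For directed $U$ and $T$, define on $\mathcal H=H_1\times H_2$
$$W(x,q)=(Ux,Tq),\qquad B(x,q)=Ax-q,\qquad K=F(U)\times F(T),\qquad Z=\operatorname*{argmin}_{z\in K}\|Bz\|.$$
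Then $W$ is directed, $F(W)=K$, and $B^*r=(A^*r,-r)$. Demiclosedness and $\omega$-regularity pass from $U$ and $T$ to $W$.

**Lemma 2.4.** *We have $Z\neq\emptyset$ if and only if $\Gamma^*\ne\emptyset$. In that case there is a unique $g\in H_2$ such that*
$$Z=\{z\in K:Bz=g\}=\{(x,Ax-g):x\in\Gamma^*\}.$$
*Moreover, $g=0$ if and only if $\Gamma\neq\emptyset$, and*
$$\langle g,Bz-g\rangle\ge0,\qquad z\in K.\tag{2.1}$$

*Proof.* For fixed $x$, the minimum of $\|Ax-q\|$ over $q\in F(T)$ is attained and equals $\operatorname{dist}(Ax,F(T))$. Hence $\Gamma^*$ is the set of first components of points of $Z$. Let $g$ be the element of least norm in the convex set $B(K)$. It is unique, and (2.1) is its variational characterization. □

## 3. CONVERGENCE OF THE TWO-STEP INERTIAL ADAPTIVE ALGORITHM

Our standing assumptions are as follows.

(A1) $U$ and $T$ are directed, and $A$ is bounded and linear.

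(A2) $I-U$ and $I-T$ are demiclosed at the origin.

Nothing is assumed about $\Gamma$.

**Algorithm 3.1.** Fix $\lambda\in(0,1]$, a summable sequence $\varepsilon_k\ge0$, and a nonincreasing function $\psi:[0,\infty)\to(0,2)$ that tends to $0$ at infinity. Take $z_{-1},z_0,z_1\in\mathcal H$ and $R_1>0$, and set $v_1=0$ and $\tau_1=0$.

*Iterative step.* For $k\ge1$, take real numbers $\alpha_k,\beta_k$ with
$$\max\{|\alpha_k|,|\beta_k|\}\big(\|z_k-z_{k-1}\|+\|z_{k-1}-z_{k-2}\|\big)\le\varepsilon_k,$$
and compute
$$\begin{cases}y_k=z_k+\alpha_k(z_k-z_{k-1})+\beta_k(z_{k-1}-z_{k-2}),\qquad r_k=By_k,\\ u_k=y_k-\gamma_kB^*r_k,\qquad w_k=u_k+(1-\lambda)v_k,\\ v_k^+=(I-W)w_k,\qquad z_k^+=u_k-\lambda v_k^+,\end{cases}\tag{3.1}$$
where
$$\rho_k=\psi(\tau_k),\qquad \gamma_k=\frac{\rho_k\|r_k\|^2}{\|A^*r_k\|^2+\|r_k\|^2}\quad(\gamma_k=\rho_k\text{ if }r_k=0).\tag{3.2}$$
If $\|z_k^+-z_1\|+\|v_k^+\|\le R_k$, set
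$$(z_{k+1},v_{k+1},R_{k+1},\tau_{k+1})=\big(z_k^+,\ v_k^+,\ R_k,\ \tau_k+\min\{1,\rho_k\|r_k\|^2\}\big).$$
Otherwise *restart*, that is, set
$$(z_{k+1},v_{k+1},R_{k+1},\tau_{k+1})=(z_1,\ 0,\ 2R_k,\ \tau_k+1).$$
Write $z_k=(x_k,q_k)$.

**Remark 3.1.** Between restarts, (3.1) is the iteration (1.2) with $(U,T,A)$ replaced by $(W,0,B)$. The parameter $\rho_k$ decreases only as residuals accumulate or restarts occur, so the user need not know whether the problem is consistent.

Put $L=1+\|A\|^2$, $c=\lambda^2/2$, $\kappa=\lambda-c>0$, and
$$d_k(z)=\|z_k-z\|^2+\kappa\|v_k\|^2,\qquad d_k^+(z)=\|z_k^+-z\|^2+\kappa\|v_k^+\|^2,\qquad e_k^2=\|v_k\|^2+\|v_k^+\|^2,$$
with $e_k\ge0$. Since $\|r\|^2\le\|B^*r\|^2\le L\|r\|^2$, the definitions give
$$\rho_k/L\le\gamma_k\le\rho_k,\qquad \min\{1,\rho_k\|r_k\|^2\}\le\tau_{k+1}-\tau_k\le1,\tag{3.3}$$
$$\|y_k-z_k\|\le\varepsilon_k,\qquad\|w_k-y_k\|\le\rho_k\|r_k\|+e_k,\qquad\|(I-W)w_k\|\le e_k.\tag{3.4}$$

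For $b>0$, let $I_b=\{k:\|z_k\|+\|v_k\|\le b\}$. All vectors in (3.1) are bounded for $k\in I_b$. If there are finitely many restarts, then all indices belong to one $I_b$, and $d_{k+1}=d_k^+$ for large $k$.

Below, $M$ denotes a positive constant that may change from line to line. It may depend on $b$ and on the fixed data, but not on $k$ or $z$.

**Lemma 3.2.** *For $z\in K$,*
$$d_k^+(z)\le\big(\sqrt{d_k(z)}+\varepsilon_k\big)^2-ce_k^2-2\gamma_k\langle r_k,r_k-Bz\rangle+\gamma_k\rho_k\|r_k\|^2.\tag{3.5}$$
*If also $k\in I_b$ and $\|z\|\le b$, then*
$$d_k^+(z)\le d_k(z)-ce_k^2-2\gamma_k\langle r_k,r_k-Bz\rangle+M(\rho_k^2+\varepsilon_k),\tag{3.6}$$
$$d_k^+(z)\le d_k(z)-ce_k^2+M(\rho_k\|r_k\|+\varepsilon_k).\tag{3.7}$$
*If $e_k\to0$ and $\rho_k\|r_k\|\to0$ along a subsequence in $I_b$, then along it $w_k-z_k\to0$, and every weak cluster point of $z_k$ lies in $K$.*

*Proof.* The first computation is that of [14, Lemma 3.3]. Since $W$ is directed,
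$$\langle v_k^+,u_k-z\rangle\ge\|v_k^+\|^2-(1-\lambda)\langle v_k,v_k^+\rangle.$$
Therefore
$$\begin{aligned}\|z_k^+-z\|^2+\lambda\|v_k^+\|^2&\le\|u_k-z\|^2+\lambda(1-\lambda)\big(2\langle v_k,v_k^+\rangle-\|v_k^+\|^2\big)\\&\le\|u_k-z\|^2+\lambda(1-\lambda)\|v_k\|^2.\end{aligned}$$
As $\lambda=\kappa+c$ and $\lambda(1-\lambda)=\kappa-c$, this says that
$$d_k^+(z)\le\|u_k-z\|^2+\kappa\|v_k\|^2-ce_k^2.$$
By (3.2),
$$\|u_k-z\|^2=\|y_k-z\|^2-2\gamma_k\langle r_k,r_k-Bz\rangle+\gamma_k\rho_k\|r_k\|^2.$$
Together with $\|y_k-z_k\|\le\varepsilon_k$, this proves (3.5).

Inequality (3.6) follows from (3.5) and boundedness. For (3.7), note that $\rho_k<2$, so the last two terms of (3.5) add up to at most $2\gamma_k\langle r_k,Bz\rangle$. The final assertion follows from (3.4) and (A2). □

**Lemma 3.3.** *Let $Y\subset K$ be nonempty and bounded, and put $D_k=\inf_Yd_k$ and $D_k^+=\inf_Yd_k^+$. Suppose that for every $b$ there is a summable sequence $\delta_k\ge0$ such that*
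$$D_k^+\le\max\{D_k,2\}+\delta_k\quad\text{for all large }k\in I_b.$$
*Then there are finitely many restarts.*

*Proof.* Let $m=\max\{D_1,2\}$. Choose $b$ so that $D_k\le m+1$ implies $k\in I_b$.

Suppose that there are infinitely many restarts. Then there is an index $l$ with $(z_l,v_l)=(z_1,0)$, so large that the hypothesis applies from $l$ on and $\sum_{k\ge l}\delta_k\le1$. Since $D_{k+1}\in\{D_k^+,D_1\}$, induction shows that $k\in I_b$ and
$$D_k^+\le m+\sum_{i=l}^k\delta_i\qquad(k\ge l).$$
Thus $\{(z_k^+,v_k^+)\}$ is bounded while $R_k\to\infty$. The restarts must then stop, a contradiction. □

**Lemma 3.4.** (i) *If $\Gamma\ne\emptyset$, then there are finitely many restarts, $\{\tau_k\}$ is bounded, $v_k\to0$, $r_k\to0$, and $\{z_k\}$ converges weakly to a point of $Z$.*

(ii) *If $\Gamma=\emptyset$, then $\tau_k\to\infty$ and $\rho_k\to0$. If, in addition, there are finitely many restarts, then $\sum\rho_k=\infty$.*

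*Proof.* (i) Let $z\in Z$, so that $Bz=0$. For $k\in I_b$ and $b\ge\|z\|$, inequality (3.5) gives
$$d_k^+(z)\le d_k(z)-ce_k^2-\gamma_k(2-\psi(0))\|r_k\|^2+M\varepsilon_k.$$
Lemma 3.3 with $Y=\{z\}$ shows that the restarts stop. By Lemma 2.2 and (3.3), $d_k(z)$ converges, $e_k\to0$, and $\sum\rho_k\|r_k\|^2<\infty$.

Hence $\{\tau_k\}$ is bounded, $\inf\rho_k>0$, and $r_k\to0$. By Lemma 3.2, every weak cluster point of $\{z_k\}$ belongs to $K\cap\ker B=Z$. Lemma 2.3 now applies.

(ii) Suppose that $\{\tau_k\}$ is bounded. Then the restarts stop and $\inf\rho_k>0$, so $r_k\to0$ by (3.3). For a fixed $z\in K$, inequality (3.7) gives
$$d_{k+1}(z)\le d_k(z)-ce_k^2+o(1).$$
Thus $\liminf e_k=0$. Lemma 3.2 then produces a point of $K\cap\ker B$, contrary to $\Gamma=\emptyset$.

So $\tau_k\to\infty$ and $\rho_k\to0$. If the restarts stop, then $\tau_{k+1}-\tau_k\le M\rho_k$ for large $k$, and hence $\sum\rho_k=\infty$. □

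**Theorem 3.5.** *Assume* (A1) *and* (A2), *and let the sequences be generated by Algorithm 3.1.*

(i) *We have $\Gamma\ne\emptyset$ if and only if $\{\tau_k\}$ is bounded. In that case $\inf\gamma_k>0$ and $x_k\rightharpoonup x^*\in\Gamma$.*

(ii) *Suppose that $\Gamma^*\ne\emptyset$ and that $U,T$ are $\omega$-regular for a gauge with*
$$\int_0^\infty\omega\big(\psi(\tau)^{1/3}\big)\,d\tau<\infty.\tag{3.8}$$
*Then $x_k\rightharpoonup x^*\in\Gamma^*$.*

(iii) *Suppose that $\Gamma^*$ is nonempty and bounded and that $U$ is demicompact. Then $\operatorname{dist}(x_k,\Gamma^*)\to0$.*

(iv) *If $\Gamma^*=\emptyset$, then there are infinitely many restarts.*

*If $\Gamma\neq\emptyset$, and also under the hypotheses of* (ii) *or* (iii), *there are finitely many restarts, $v_k\to0$, and $Ax_k-q_k\to g$ in norm.*

*Proof.* Part (i) follows from Lemma 3.4 and (3.3). If $\Gamma\ne\emptyset$, that lemma also gives (ii) and the final statement. It gives (iii) as well: the first components of $w_k$ are relatively compact by demicompactness, so the weak convergence of $x_k$ is strong.

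From now on, let $\Gamma=\emptyset$. Then $\rho_k\to0$, and in (ii) and (iii) we have $g\ne0$. We shall use the identity
$$\langle r_k,r_k-g\rangle=\|r_k-g\|^2+\langle g,r_k-g\rangle.\tag{3.9}$$

*Proof of* (ii). Put $h(\tau)=\omega(\psi(\tau)^{1/3})$. This function is nonincreasing and integrable. By (3.3),
$$\sum_k(\tau_{k+1}-\tau_k)h(\tau_k)\le\int_0^\infty h(\max\{\tau-1,0\})\,d\tau<\infty.$$
We claim that, for large $k\in I_b$ and $z\in Z$ with $\|z\|\le b$,
$$d_k^+(z)\le d_k(z)-\frac c2e_k^2-2\gamma_k\|r_k-g\|^2+M\big(\varepsilon_k+(\tau_{k+1}-\tau_k)h(\tau_k)\big).\tag{3.10}$$
By (3.6) and (3.9), it suffices to estimate
$$E_k=-2\gamma_k\langle g,r_k-g\rangle+M\rho_k^2.$$

If $e_k>\rho_k^{1/3}$, then $E_k\le M\rho_k\le M\rho_k^{1/3}e_k^2$. This is at most $ce_k^2/2$ for large $k$.

If $e_k\le\rho_k^{1/3}$, then regularity, (3.4) and $\omega(t)\ge t$ give
$$\operatorname{dist}(y_k,K)\le M\omega(e_k)+e_k+M\rho_k\le Mh(\tau_k).$$
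Applying (2.1) at $P_Ky_k$, we obtain $\langle g,r_k-g\rangle\ge-Mh(\tau_k)$, and hence $E_k\le M\rho_kh(\tau_k)$. Since $h(\tau_k)\to0$, the same inequality shows that $\|r_k\|\ge\|g\|/2$ for large $k$. Thus $\rho_k\le M(\tau_{k+1}-\tau_k)$ by (3.3). This proves (3.10).

Lemma 3.3 with $Y=\{z\}$ shows that the restarts stop, so $\sum\rho_k=\infty$. By Lemma 2.2, $d_k(z)$ converges for every $z\in Z$, and
$$e_k\to0,\qquad\sum_k\rho_k\|r_k-g\|^2<\infty.\tag{3.11}$$
Regularity and (3.4) then give $\operatorname{dist}(z_k,K)\to0$.

Next we show that $r_k\to g$. The points $p_k=P_Kz_k$ are bounded, and $d_k(p_k)\to0$. For large $k$ and all $n\ge k$, summing (3.7) with $z=p_k$ gives
$$d_n(p_k)\le d_k(p_k)+M\sum_{i=k}^{n-1}(\rho_i+\varepsilon_i).$$
Consequently,
$$\|r_n-r_k\|\le\eta_k+M\Big(\sum_{i=k}^{n-1}\rho_i\Big)^{1/2},\tag{3.12}$$
where $\eta_k\to0$ and $\eta_k$ does not depend on $n$.

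Suppose that $\|r_k-g\|\ge2a>0$ for infinitely many $k$. Choose $\sigma>0$ with $M\sqrt\sigma\le a/2$, where $M$ is the constant in (3.12). For a large such $k$, let $n$ be the first index with $\sum_{i=k}^n\rho_i>\sigma$. By (3.12), $\|r_i-g\|\ge a$ for $k\le i\le n$. Hence
$$\sum_{i=k}^n\rho_i\|r_i-g\|^2\ge\sigma a^2,$$
which contradicts (3.11).

Thus $r_k\to g$, and every weak cluster point of $\{z_k\}$ lies in $Z$. Since $v_k\to0$, the limit of $\|z_k-z\|$ exists for each $z\in Z$. Lemmas 2.3 and 2.4 finish this part.

*Proof of* (iii). The set $Z$ is closed, convex and bounded. Define $D_k$ and $D_k^+$ as in Lemma 3.3 with $Y=Z$. Fix $a>0$ and $b\ge\sup_Z\|z\|$.

We claim that there is $\theta>0$ such that every large $k\in I_b$ with $D_k\ge a$ satisfies
$$e_k\ge\theta\qquad\text{or}\qquad\langle r_k,r_k-g\rangle\ge\theta.\tag{3.13}$$
Otherwise, along a subsequence in $I_b$,
$$D_k\ge a,\qquad e_k\to0,\qquad\limsup\langle r_k,r_k-g\rangle\le0.$$
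By Lemma 3.2 and demicompactness, we may assume that $z_k\rightharpoonup\bar z\in K$ and that $x_k$ converges strongly. By (2.1),
$$\langle g,r_k-g\rangle\to\langle g,B\bar z-g\rangle\ge0.$$
So (3.9) forces $r_k\to g$. It follows that $\bar z\in Z$ and that $q_k=Ax_k-Bz_k$ also converges strongly. Then $D_k\to0$ along the subsequence, a contradiction.

Apply (3.6) with $z=P_Zz_k$. Since $\rho_k\to0$, either alternative in (3.13) gives
$$D_k^+\le D_k-\theta\rho_k/L+M\varepsilon_k$$
for large $k$. If instead $D_k<a$, then (3.7) gives $D_k^+\le2a+M\varepsilon_k$ for large $k$. Therefore
$$D_k^+\le\max\{D_k-\theta\rho_k/L,\ 2a\}+M\varepsilon_k\qquad\text{for all large }k\in I_b.\tag{3.14}$$

Taking $a=1$ and using Lemma 3.3, we see that the restarts stop. Thus $\sum\rho_k=\infty$. For each $a>0$, inequality (3.14) now holds for all large $k$, with $D_k^+=D_{k+1}$.

The maximum in (3.14) must equal $2a$ infinitely often, since otherwise $D_k\to-\infty$. If it does so at a large index $l$, induction gives
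$$D_k\le2a+M\sum_{i\ge l}\varepsilon_i\qquad(k>l).$$
Hence $\limsup D_k\le2a$. As $a$ is arbitrary, $D_k\to0$. This gives $\operatorname{dist}(x_k,\Gamma^*)\to0$, $v_k\to0$ and $Bz_k\to g$.

*Proof of* (iv). Suppose that the restarts stop, so that $\sum\rho_k=\infty$. Let $\mu=\inf_K\|Bz\|$. There is $\theta>0$ such that every large $k$ satisfies
$$e_k\ge\theta\qquad\text{or}\qquad\|r_k\|^2\ge\mu^2+2\theta.$$
Indeed, otherwise Lemma 3.2 and weak lower semicontinuity of the norm would produce a point of $Z$.

Fix $z\in K$ with $\|Bz\|^2\le\mu^2+\theta$. Since $2\langle r_k,r_k-Bz\rangle\ge\|r_k\|^2-\|Bz\|^2$, inequality (3.6) gives, in either case,
$$d_{k+1}(z)\le d_k(z)-\frac{\theta\rho_k}{2L}+M\varepsilon_k$$
for large $k$. This contradicts $\sum\rho_k=\infty$. □

**Remark 3.6.** (i) Every gauge is admissible for a suitable $\psi$. Choose a decreasing sequence $t_n\in(0,1)$ with $\omega(t_n)\le2^{-n}$, and set $\psi=t_n^3$ on $[n,n+1)$ for $n\ge0$. Then (3.8) holds.

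(ii) For $\psi(\tau)=e^{-\tau}$, condition (3.8) is the Dini condition $\int_0^1\omega(t)t^{-1}\,dt<\infty$. It holds for $\omega(t)=t+(\log(e+1/t))^{-2}$. This single choice covers every Hölder error bound, with unknown exponents and constants that may depend on the bounded set. By the Łojasiewicz inequality [5, Corollary 2.6.7], it covers all continuous semialgebraic directed operators on Euclidean spaces.

(iii) In finite dimensions, any operators satisfying (A1) and (A2) are $\omega$-regular for some gauge. For $S=U,T$, put
$$\mu_n^S(t)=\sup\{\operatorname{dist}(x,F(S)):\|x\|\le n,\ \|x-Sx\|\le t\},\qquad\sup\emptyset=0.$$
These functions are bounded and nondecreasing. They tend to zero as $t\downarrow0$, by compactness and (A2). One may therefore take
$$\omega(t)=t+\sum_{S,n}2^{-n}\frac{\mu_n^S(t)}{1+\sup\mu_n^S}.$$
So each finite-dimensional problem with $\Gamma^*\neq\emptyset$ is solved by Algorithm 3.1 for some $\psi$.

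(iv) In Euclidean space, let $A=I$, and let $U$ and $T$ be averages of the projections onto two finite families of closed convex sets, each family having nonempty intersection. Theorem 3.5 yields a best approximation pair whenever that pair exists and is unique. With $\psi(\tau)=e^{-\tau}$, it also does so whenever a pair exists and the sets are semialgebraic. This covers the polyhedra of [1] and the strictly convex sets of [10], without inner loops.

For almost every matrix, no additional hypothesis is needed and any $\psi$ may be used.

**Theorem 3.7.** *Let $H_1=\mathbb R^n$ and $H_2=\mathbb R^m$, and assume* (A1) *and* (A2). *There is a Lebesgue null set $\mathcal N\subset\mathbb R^{m\times n}$, depending only on $F(U)$ and $F(T)$, with the following property. For $A\notin\mathcal N$, the set $\Gamma^*$ is nonempty, and every sequence $\{x_k\}$ generated by Algorithm 3.1 converges to a point of $\Gamma^*$.*

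*Proof.* By Theorem 3.5(i) and (iii), it suffices to show that, for almost every $A$, either $\Gamma\ne\emptyset$ or $\Gamma^*$ is a singleton.

*Existence.* Let $K_\infty$ be the recession cone of $K$, and suppose that $\Gamma^*=\emptyset$. A minimizing sequence for $\|Bz\|$ on $K$ then tends to infinity in norm. Normalizing it gives a nonzero $(\xi,\eta)\in K_\infty$ with $A\xi=\eta$. In particular $\xi\ne0$, and after rescaling, $\xi_j=s$ for some $j$ and some $s\in\{-1,1\}$.

Since $0$ does not belong to the convex set $B(K)$, there is a unit vector $p$ with $\langle p,Bz\rangle\ge0$ on $K$. The same inequality then holds on $K_\infty$.

Let $\mathcal N_{j,s}$ be the set of matrices $A$ for which there are $(\xi,\eta)\in K_\infty$ and a unit vector $p$ with
$$\xi_j=s,\qquad A\xi=\eta,\qquad\langle p,A\xi'-\eta'\rangle\ge0\quad\text{for all }(\xi',\eta')\in K_\infty.$$
Imposing the bound $\|(\xi,\eta)\|\le N$ gives a closed subset, so $\mathcal N_{j,s}$ is measurable.

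Fix all columns of $A$ except the $j$-th, which we call $a$. Let $A_0$ be the matrix obtained by replacing $a$ with zero. The convex set
$$G=\{s(\eta'-A_0\xi'):(\xi',\eta')\in K_\infty,\ \xi_j'=s\}$$
does not depend on $a$. If $A\in\mathcal N_{j,s}$, then $a\in G$ and $\langle sp,a-a'\rangle\ge0$ for all $a'\in G$. So $a$ lies on the boundary of $G$, which is a null set. By Fubini's theorem, $\mathcal N_{j,s}$ is null. Thus $\Gamma^*\ne\emptyset$ for almost every $A$.

*Uniqueness.* For integers $N\ge\operatorname{dist}(0,K)$, put
$$V_N(A)=\min\{\|Ax-q\|^2:(x,q)\in K,\ \|(x,q)\|\le N\}.$$
These functions are locally Lipschitz. By Rademacher's theorem, all of them are differentiable at almost every $A$.

Take such an $A$, and let $(x,q)\in Z$ have norm at most $N$. The function $A'\mapsto\|A'x-q\|^2-V_N(A')$ is nonnegative and vanishes at $A$. Hence
$$\nabla V_N(A)=2gx^{\top}.$$
If $\Gamma=\emptyset$, then $g\ne0$ and this equation determines $x$. Since $N$ can be arbitrarily large, $\Gamma^*$ has at most one point. □

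## 4. EXAMPLES AND SHARPNESS

We first show why both the feedback rule and the product space are used.

**Example 4.1.** Let $H_1=\mathbb R$, $H_2=\mathbb R^2$, $U=I$ and $Ax=(x,x)$.

If $T\equiv(1,-1)$, then $\Gamma=\emptyset$ and $\Gamma^*=\{0\}$. Algorithm (1.2) is undefined at $y_k=0$, and otherwise gives
$$x_{k+1}=y_k-\rho_k(y_k+1/y_k).$$
Thus $|x_{k+1}-y_k|\ge2\rho_k$, and the iterates cannot converge under the parameter conditions of [14].

Now let $T(s,t)=((s+1)/2,-1)$. This operator is firmly nonexpansive and has the same fixed point. However, $A^*(I-T)Ax=(3x+1)/2$. So for any positive stepsizes with $\sum\gamma_k=\infty$, the only possible limit of (1.2) is $-1/3\notin\Gamma^*$.

In both cases, Algorithm 3.1 gives $x_k\to0$ by Theorem 3.5(iii).

The remaining hypotheses of Section 3 cannot be deleted by using a different deterministic algorithm. Fix
$$H_1=\mathbb R^3,\qquad H_2=\mathbb R,\qquad A(a,b,c)=b,\qquad T\equiv-2.$$
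A *deterministic method* chooses each query $\xi_k\in\mathbb R^3$ as a function of the answers $U\xi_1,\dots,U\xi_{k-1}$. It then outputs $x_k$ as a function of $U\xi_1,\dots,U\xi_k$. These functions are arbitrary, so memory and computation are unrestricted.

Recall that $\operatorname{prox}_\Phi\xi$ minimizes $\Phi+\frac12\|\cdot-\xi\|^2$, and that the fixed points of $\operatorname{prox}_\Phi$ are the minimizers of $\Phi$.

**Theorem 4.2.** *For every deterministic method, the following hold.*

(i) *There is a finite convex function $\Phi$ such that, for $U=\operatorname{prox}_\Phi$, the set $F(U)$ is nonempty and compact, but $\{x_k\}$ does not converge to a point of $\Gamma^*$.*

(ii) *There is a finite convex function $\Phi$ such that, for $U=\operatorname{prox}_\Phi$, the set $\Gamma^*$ is nonempty, but $\operatorname{dist}(x_k,\Gamma^*)\not\to0$.*

*Proof.* Let $D_0\supset D_1\supset\cdots$ be closed convex subsets of $\mathbb R\times[-1,\infty)$ with nonempty intersection. Assume that the set $G_j$ of points of $D_j$ with least second coordinate is nonempty for each $j$. We construct the answers in phases, starting with phase $j=0$, $J_0=[0,1]$ and $\Phi_0=0$.

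Given the query $\xi_k$ in phase $j$, choose a nondegenerate closed interval $J_k\subset J_{k-1}$ that omits the third coordinate of $\xi_k$. Put $E_k=D_j\times J_k$. The earlier answers $p_i$ satisfy $\Phi_i(p_i)>0$, as we verify below. We can therefore choose $\theta_k\in(0,1]$ with
$$\theta_k\operatorname{dist}(p_i,E_k)^2\le\Phi_i(p_i)\qquad(i<k).\tag{4.1}$$
Set
$$\Phi_k=\max\{\Phi_{k-1},\ \theta_k\operatorname{dist}(\cdot,E_k)^2\},$$
and answer $p_k=\operatorname{prox}_{\Phi_k}\xi_k$. If the first two coordinates of the output $x_k$ lie within $1/4$ of $G_j$, pass to phase $j+1$.

The sets $E_k$ decrease. Hence $\Phi_k$ vanishes exactly on $E_k$, and $0\le\Phi_k\le\operatorname{dist}(\cdot,E_k)^2$. In particular, $\partial\Phi_k=\{0\}$ on $E_k$. If $p_k$ belonged to $E_k$, the inclusion $\xi_k-p_k\in\partial\Phi_k(p_k)$ would give $\xi_k=p_k\in E_k$, which is excluded. Thus $\Phi_k(p_k)>0$, and the construction continues.

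Let $\Phi=\sup_k\Phi_k$ and $E=\bigcap_kE_k\ne\emptyset$. The function $\Phi$ is convex, satisfies $0\le\Phi\le\operatorname{dist}(\cdot,E)^2$, and vanishes exactly on $E$. Moreover, $\Phi\ge\Phi_i$ everywhere, and $\Phi(p_i)=\Phi_i(p_i)$ by (4.1). It follows that
$$\operatorname{prox}_\Phi\xi_i=p_i\qquad\text{for all }i.$$
The constructed sequence is therefore the run of the method on $U=\operatorname{prox}_\Phi$. For this operator, $F(U)=E$, and $\Gamma^*$ consists of the points of $E$ with least second coordinate.

Write $J=\bigcap_kJ_k$. If some phase $j$ never ends, then $E=D_j\times J$ and $\Gamma^*=G_j\times J$. In that case $\operatorname{dist}(x_k,\Gamma^*)>1/4$ for all large $k$, so the method fails in the sense of both (i) and (ii).

Otherwise, $E=(\bigcap_jD_j)\times J$, and there are indices $k_0<k_1<\cdots$ such that the first two coordinates of $x_{k_j}$ lie within $1/4$ of $G_j$. It remains to choose the sets $D_j$.

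For (i), let $t_j=1-2^{-j}$, let $s_j\in\{0,1\}$ be the parity of $j$, and put
$$D_j=\operatorname{conv}\{(s_j,t_j),\ (1-s_j,t_{j+1}),\ (0,1),\ (1,1)\}.$$
These sets are compact and decreasing, and $G_j=\{(s_j,t_j)\}$. If all phases end, the first coordinate of $x_k$ is at most $1/4$ infinitely often and at least $3/4$ infinitely often. Hence $\{x_k\}$ diverges.

For (ii), put
$$D_j=\{(a,b):a\ge0,\ b\ge\max\{-1,-a/(j+1)\}\}.$$
The points of $G_j$ have second coordinate $-1$, whereas $\bigcap_jD_j=[0,\infty)^2$. If all phases end, then $\Gamma^*=[0,\infty)\times\{0\}\times J$ and $\operatorname{dist}(x_{k_j},\Gamma^*)\ge3/4$ for all $j$. □

**Remark 4.3.** By Theorem 4.2(i), the regularity assumption in Theorem 3.5(ii) cannot be omitted, and the conclusion of Theorem 3.5(iii) cannot be strengthened to convergence of the iterates. It also shows that "almost every" cannot be replaced by "every" in Theorem 3.7, even when $F(U)$ is compact. By Theorem 4.2(ii), the boundedness of $\Gamma^*$ in Theorem 3.5(iii) cannot be omitted. These statements concern deterministic methods; we make no claim about randomized ones.
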